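\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Np}{\mathcal{N}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Mm}{\mathfrak{M}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Condition}{Condition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}
\title{\bf How much can unlabeled data help model averaging?\\ The sharp price of an unknown design\\ for bounded candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unlabeled data reveal how candidate models disagree, and it has been suggested that this accelerates model averaging. We determine the size of the effect for $M$ fixed, uniformly bounded candidates, $n$ labeled observations and $N$ unlabeled ones. On each covariate distribution, an estimator is compared with the minimax estimator that knows that distribution. If the errors are Gaussian, the regression function is a weighted average of the candidates, and $\log M\le n$, then the best worst-case ratio of the two risks is of order
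\[
1+\tau/\log(e+\tau),\qquad \tau=n\log M/(n+N).
\]
In this model, unlabeled data can therefore gain a factor of order $\log M/\log\log M$ and no more, and order $n\log M$ covariates are necessary and sufficient to replace knowledge of the distribution. The upper bound follows from an oracle inequality that allows misspecification and needs only a bounded conditional second moment of the response. It also shows that, apart from a constant factor, an unknown distribution costs at most an additive $\log M(\log\log M)^2/(n+N)$. For nonatomic covariate distributions and $N\ge n\log M$, we obtain a necessary and sufficient condition for uniform asymptotic optimality. The results are information-theoretic, and we do not give an efficient algorithm.
\end{abstract}
\noindent\textbf{Keywords}: asymptotic optimality, convex aggregation, local entropy, model averaging, semi-supervised learning

\section{Introduction}
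Covariates are often much cheaper to collect than responses. A semi-supervised method tries to use the extra covariates to improve prediction. One would like to know how large the improvement can be, and how many covariates are needed to obtain it.

Model averaging is a natural place to ask. By the error-ambiguity decomposition of Krogh and Vedelsby (1995), the risk of a weighted average is the weighted risk of the candidates minus a measure of their disagreement. The second term depends only on the covariate distribution, which we call the design. Gao, Liu and Zhang (2024) estimate it from unlabeled data in order to average $M$ copula-based regressions. Following Hansen (2007), they study the ratio of the achieved risk to the best risk $\xi$ over all weights, and bound it by
\[
1+O_p\Big(\sqrt{M/(n\xi^2)}\vee\sqrt{M^3/\{(n+N)\xi^2\}}\Big).
\]
This bound improves until $n+N=M^2n$, which they interpret as an acceleration due to unlabeled data. A comparison of upper bounds cannot decide whether such an acceleration is real. Worst-case theory cannot decide it either. For fixed bounded candidates and bounded responses, supervised least squares attains the optimal rate of convex aggregation (Lecu\'e, 2013), and that rate is the same when the design is known (Tsybakov, 2003). But this concerns only the hardest design, and leaves room for large gains on all the others.

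The comparison has to be made design by design. When the design is known, the minimax risk is determined by local entropy (Le Cam, 1973; Birg\'e, 1983; Prasadan and Neykov, 2024). The procedure of Prasadan and Neykov requires the population $L_2$ norm or an equivalent one. The procedure of Bartl and Mendelson (2025) for misspecified convex classes likewise takes such a norm as an input. In classification, the comparison was proposed by Ben-David, Lu and P\'al (2008). Darnst\"adt, Simon and Sz\"or\'enyi (2013) and Golovnev, P\'al and Sz\"or\'enyi (2019) show that knowing the design can save a factor of order $\log M$ in labels when one of $M$ classifiers is learned without noise. Dughmi and Pour (2026) study a relaxed benchmark. For weighted averages, whose rates range from $1/n$ to $\sqrt{\log M/n}$ as the design varies, we know of no earlier sharp comparison, even for $N=0$.

We treat candidates that are fixed and uniformly bounded, and obtain four results.
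\begin{itemize}
\item[(a)] We construct one weight selection rule that satisfies an oracle inequality on every design, assuming that $\E(Y^2\mid X)$ is bounded. Its rate is at most a constant times the sum of the known-design minimax rate and $\log M(\log\log M)^2/(n+N)$.
\item[(b)] For Gaussian errors, a regression function in the convex hull of the candidates, and $\log M\le n$, we find the multiplicative price of an unknown design up to absolute constants, for every $N$. The lower bound applies to all estimators.
\item[(c)] For nonatomic designs and $N\ge n\log M$, uniform asymptotic optimality is possible if and only if the best risk is of larger order than the known-design minimax rate.
\item[(d)] We compare empirical and population norms on the convex hull of the candidates without the factors $\log(n+N)$ that occur in restricted isometry bounds. The main step uses polynomials to confine the sample points at which the comparison could fail to a few small sets.
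\end{itemize}

Section 2 introduces the model and the rule. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Supplementary material that follows.

\section{Model setup}
\subsection{Model averaging estimator}
We observe i.i.d.\ labeled data $(X_i,Y_i)$, $1\le i\le n$, and independent i.i.d.\ unlabeled data $X_i$, $n<i\le n+N$, where $n\ge2$ and $N\ge0$. All covariates have the same law $P$ on an arbitrary measurable space, and $\|\cdot\|$ is the norm of $L_2(P)$. Let $\mu(x)=\E(Y\mid X=x)$. The candidates are functions $f_1,\dots,f_M$ with $M\ge2$. For $\w$ in $\W=\{\w\in[0,1]^M:\sum_jw_j=1\}$, put
\[
f_\w=\sum_jw_jf_j,\qquad R(\w)=\|f_\w-\mu\|^2,\qquad \xi=\min_{\w\in\W}R(\w),
\]
and let $\F=\{f_\w:\w\in\W\}$.

\begin{Condition}\label{c1}
The candidates are nonrandom and $|f_j|\le1$.
\end{Condition}
\begin{Condition}\label{c2}
$\E(Y^2\mid X)\le B^2$ almost surely, for a known constant $B\ge3$.
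\end{Condition}
\begin{Remark}
By conditioning, Condition \ref{c1} covers bounded candidates fitted on a separate sample, copula regressions among them. It does not cover refitting on the data that select the weights, as in Gao et al.\ (2024). Nothing is assumed about $P$ or about the correlations between candidates.
\end{Remark}

Throughout, $c$ and $C$ are positive constants depending at most on $B$, and $\log\log M$ means $\max(1,\log\log M)$. A set is \emph{$s$-separated} if all its pairwise distances exceed $s$.

\begin{Definition}\label{d1}
Let $\Np(r)$ be the largest size of an $(r/2)$-separated subset of $\F$ that lies in a ball of radius $r$ centered in $\F$. The critical radius is
\[
\eps_n=\eps_n(P)=\sup\{r>0:\log\Np(r)\ge nr^2\},\qquad \sup\emptyset=0.
\]
\end{Definition}
Contracting toward the center of the ball shows that $\Np$ is nonincreasing.

\subsection{Weight selection criterion}
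Reserve the first $n_0=\lfloor n/2\rfloor$ labeled observations. The remaining $m=n+N-n_0$ covariates define an empirical measure $P_m$ and the seminorm $\|h\|_m=(P_mh^2)^{1/2}$. The distances $\|f_\w-f_{\w'}\|_m$ carry the same information as the empirical ambiguity $\w\mapsto\sum_jw_j\|f_j-f_\w\|_m^2$. We use them to decide which weights are worth distinguishing.

Define $\widehat\Np$ as in Definition \ref{d1}, with $\|\cdot\|_m$ in place of $\|\cdot\|$. Let $\hat\delta$ be the smallest $\delta\in\{2^i/\sqrt n:i=0,1,\dots\}$ such that $\log\widehat\Np(\delta)\le n\delta^2$. Let $G$ be a maximal $\hat\delta$-separated subset of $\F$ for $\|\cdot\|_m$. This set is finite and depends only on the empirical Gram matrix. All choices are made measurably.

Put $\phi(y)=\max\{-1,\min(y,1)\}$ and $\theta=1/\{16(B+1)^2\}$, and define
\[
S(f,g)=\sum_{i=1}^{n_0}\phi\Big(\theta\{Y_i-f(X_i)\}^2-\theta\{Y_i-g(X_i)\}^2\Big).
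\]
The selected weight $\hat\w$ is any weight with
\[
f_{\hat\w}\in\operatorname*{argmin}_{f\in G}\ \max_{g\in G}S(f,g).
\]
Without $\phi$ this is least squares over $G$. The truncated min-max form, which follows an idea of Audibert and Catoni (2011), handles heavy-tailed errors. For $N=0$ the rule is supervised.

\section{Theoretical properties}
The results are expressed through
\[
\tau=\frac{n\log M}{n+N},\qquad \psi(\tau)=1+\frac{\tau}{\log(e+\tau)},
\]
and
\begin{equation}\label{rho}
\rho^2=\min\left\{\psi(\tau)\,\eps_n^2,\ \ \eps_n^2+\frac{\log M\,(\log\log M)^2}{n+N}\right\}.
\end{equation}

\subsection{An oracle inequality for every design}
\begin{Theorem}\label{t:norm}
Suppose that Condition \ref{c1} holds and $n\eps_n^2\ge\log2$. There is an absolute constant $C_1\ge1$ such that, for each $r\ge2\rho$, with probability at least $1-2e^{-mr^2}$, all $f,g\in\F$ satisfy
\begin{equation}\label{iso}
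\|f-g\|_m\le C_1(\|f-g\|\vee r),\qquad \|f-g\|\le C_1(\|f-g\|_m\vee r).
\end{equation}
\end{Theorem}
\begin{Remark}
Restricted isometry bounds give comparisons like \eqref{iso} when $r^2$ is of order $\log M\log^2m/m$ or larger (Rudelson and Vershynin, 2008; Haviv and Regev, 2016). Some additional logarithm is unavoidable in such bounds (B{\l}asiok et al., 2019). Theorem \ref{t:norm} shows that the dependence on $\log m$ disappears above the critical radius, which is the only range that matters for estimation.
\end{Remark}

\begin{Theorem}\label{t:oracle}
Under Conditions \ref{c1} and \ref{c2}, for every design $P$,
\[
\E R(\hat\w)\le\xi+C\big(\rho\sqrt\xi+\rho^2\big).
\]
\end{Theorem}
Theorem \ref{t:oracle} allows every candidate to be misspecified. The rate $\rho^2$ is of order $\eps_n^2$ if $n+N\ge n\log M$. It is also of order $\eps_n^2$ without any unlabeled data if $n\eps_n^2\ge\log M(\log\log M)^2$.

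\subsection{The price of an unknown design}
In the \emph{Gaussian model}, $Y$ equals $f(X)$ plus an independent standard normal error, for some $f\in\F$. For an estimator $\hat f$, possibly randomized and not necessarily in $\F$, let $\mathrm{Risk}(\hat f,P)=\sup_{f\in\F}\E\|\hat f-f\|^2$. Let $\Mm_n(P)$ be the infimum of this risk over estimators that are given $P$. Such estimators can simulate as many unlabeled data as they wish.

The following benchmark is essentially known (Prasadan and Neykov, 2024). We prove it in the form that we need.
\begin{Proposition}\label{p:known}
Under Condition \ref{c1}, in the Gaussian model, $c\eps_n^2\le\Mm_n(P)\le C\eps_n^2$. For every estimator, even one given $P$, there is an $f\in\F$ under which $\|\hat f-f\|\ge\eps_n/16$ with probability at least $1/5$. The last statement also holds for responses $Y\in\{-3,3\}$ with mean $f(X)$.
\end{Proposition}

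Some families of designs are easy one at a time and hard together.
\begin{Theorem}\label{t:lower}
Let $M$ exceed a sufficiently large absolute constant, and put
\[
p=\min\Big\{1,\frac{\tau}{8n\log(e+\tau)}\Big\}.
\]
There are candidates satisfying Condition \ref{c1} and nonatomic designs $P^1,\dots,P^M$ with $0<\eps_n^2(P^j)\le8/n$ that have the following property. For every estimator $\hat f$ based on $n$ labeled and $N$ unlabeled observations there is a $j$ such that, in the Gaussian model with $P=P^j$ and $f=f_j$,
\[
\Pr\big(\|\hat f-f_j\|^2\ge p/8\big)\ge1/2.
\]
\end{Theorem}

\begin{Definition}
The price of an unknown design is
\[
\Gamma(n,N,M)=\sup_{f_1,\dots,f_M}\ \inf_{\hat f}\ \sup_{P:\,\Mm_n(P)>0}\ \frac{\mathrm{Risk}(\hat f,P)}{\Mm_n(P)}.
\]
The first supremum is over all covariate spaces and all candidates satisfying Condition \ref{c1}. The estimator is given the candidates and the data, but not $P$.
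\end{Definition}

\begin{Theorem}\label{t:price}
If $\log M\le n$, then for all $N\ge0$, with absolute constants,
\[
c\,\psi(\tau)\le\Gamma(n,N,M)\le C\,\psi(\tau).
\]
The upper bound is attained by $f_{\hat\w}$ and does not require $\log M\le n$.
\end{Theorem}
For $\log M\le n$, Theorem \ref{t:price} answers both questions of the Introduction. The largest possible gain from unlabeled data is $\Gamma(n,0,M)\asymp\log M/\log\log M$. The price stays bounded exactly when $n+N$ is at least of order $n\log M$.

\begin{Remark}
For large $\tau$ and $\log M\le n$, Theorem \ref{t:lower} also shows that the additive term in \eqref{rho} cannot be reduced by more than a factor of order $(\log\log M)^3$.
\end{Remark}

\subsection{Asymptotic optimality}
Now let $M$, $N$, $P$ and the candidates vary with $n$, keep $B$ fixed, and let $\xi_n\in(0,1]$. A rule $\tilde\w$ is \emph{asymptotically optimal at level $\xi_n$} if $R(\tilde\w)/\xi\to1$ in probability, uniformly over the conditional laws of $Y$ that satisfy Condition \ref{c2} and have $\xi\ge\xi_n$.

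\begin{Theorem}\label{t:opt}
Assume Condition \ref{c1}.
\begin{itemize}
\item[(i)] If $\rho^2/\xi_n\to0$, then $\hat\w$ is asymptotically optimal at level $\xi_n$.
\item[(ii)] If $P$ is nonatomic and $\eps_n^2/\xi_n\not\to0$, then no rule is asymptotically optimal at level $\xi_n$, even if it is given $P$.
\item[(iii)] If $\log M\le n$ and $\tau\to\infty$, there are candidates, families of nonatomic designs, and levels with $\eps_n^2/\xi_n\to0$ uniformly over the families, for which no rule is asymptotically optimal uniformly over the families.
\end{itemize}
In particular, suppose that $P$ is nonatomic and that either $n+N\ge n\log M$ or $n\eps_n^2\ge\log M(\log\log M)^2$. Then asymptotic optimality at level $\xi_n$ is possible if and only if $\eps_n^2/\xi_n\to0$.
\end{Theorem}

\begin{Remark}
Comparing volumes gives $\Np(r)\le5^M$, so $\rho^2\le CM/n$ even for $N=0$. When $M/(n\xi)\to0$, Theorem \ref{t:oracle} gives $R(\hat\w)/\xi=1+O_p(\sqrt{M/(n\xi)})$. Under our conditions, the supervised rule thus already meets the best bound that Gao et al.\ (2024) state with unlimited unlabeled data.
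\end{Remark}

Theorem \ref{t:opt} locates the threshold for asymptotic optimality. We do not claim that the term $\rho\sqrt\xi$ is optimal above that threshold. For bounded responses, the next result limits the gain from unlabeled data there too.

\begin{Proposition}\label{p:ls}
Suppose that Condition \ref{c1} holds and $|Y|\le B$. If $\tilde\w$ minimizes $\sum_{i\le n}\{Y_i-f_\w(X_i)\}^2$ over $\W$, then
\[
\E R(\tilde\w)-\xi\le C\,\frac{\log M}{\log\log M}\Big(\eps_n^2+\frac1n\Big).
\]
\end{Proposition}
By Proposition \ref{p:known}, on any design with $n\eps_n^2\ge1$, no semi-supervised rule improves the worst-case excess risk of supervised least squares by more than a factor $C\log M/\log\log M$.

\subsection{Convergence of weights}
Suppose that $f_j=\mu$ for $j$ in a nonempty proper subset $\mathcal M$ of the indices. Let $w_\triangle=\sum_{j\in\mathcal M}w_j$, and let $\zeta$ be the smallest risk among weights with $w_\triangle=0$. Then $\xi=0$ and $R(\w)\ge(1-w_\triangle)^2\zeta$, so Theorem \ref{t:oracle} has the following consequence.
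\begin{Corollary}
Under Conditions \ref{c1} and \ref{c2}, if $\zeta>0$, then $\E(1-\hat w_\triangle)^2\le C\rho^2/\zeta$.
\end{Corollary}

\section{Concluding remarks}
For fixed bounded candidates, unlabeled data can accelerate model averaging, but the largest gain in minimax risk is of order $\log M/\log\log M$. The gain can be unbounded only on designs whose effective dimension $n\eps_n^2$ is below $\log M(\log\log M)^2$, and order $n\log M$ covariates suffice to realize it.

Two directions remain open. (1) The multiplicative price is determined up to constants, but the additive price is determined only up to powers of $\log\log M$. (2) The grid $G$ may be exponentially large, and the candidates are held fixed. It would be useful to have an efficient rule with the same guarantee, and to include the effect of unlabeled data on the fitting of the candidates.

\appendix
\section*{Supplementary material}

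Below, $\sigma_i$ are independent random signs. We use symmetrization and the contraction inequality. The latter states that, for $L$-Lipschitz functions $\varphi_i$ and any function $b$ on a set of vectors $y$,
\[
\E\sup_y\Big\{b(y)+\sum_i\sigma_i\varphi_i(y_i)\Big\}\le\E\sup_y\Big\{b(y)+L\sum_i\sigma_iy_i\Big\}
\]
(Meir and Zhang, 2003). We also use the theorem of Kiefer and Wolfowitz (1960). For a linear space $\mathcal Q$ of real functions on a finite set, it gives a probability vector $\lambda$ with
\begin{equation}\label{kw}
\max_jQ(j)^2\le(\dim\mathcal Q)\sum_l\lambda_lQ(l)^2\qquad\text{for all }Q\in\mathcal Q.
\end{equation}

\section{Geometry of the candidates}
Put $k=\lfloor n\eps_n^2\rfloor+1$ and $\eps=\sqrt{k/n}$. Then $\eps_n^2<\eps^2\le\eps_n^2+1/n$, and $\log\Np(r)\le k$ for all $r\ge\eps$. Let $H=(\F-\F)/2$. This set is symmetric. It is the convex hull of the $M^2$ functions $(f_i-f_l)/2$, which we list as $g_j$. They satisfy $|g_j|\le1$.

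\begin{Lemma}\label{l:pack}
(i) If $r\ge s\ge\eps$, an $s$-separated subset of $\F$ in a ball of radius $r$ centered in $\F$ has at most $(4r/s)^{2k}$ points.

(ii) If $r\ge s\ge4\eps$, an $s$-separated subset of $\{h\in H:\|h\|\le r\}$ has at most $(384r/s)^{2k}$ points.
\end{Lemma}
\begin{proof}
(i) The part of $\F$ in a ball of radius at least $\eps$ centered in $\F$ is covered by $e^k$ balls of half that radius centered in $\F$. Start from radius $2^is$, where $i=\lceil\log_2(r/s)\rceil$, and halve $i+1$ times. Each final ball contains at most one point, and $e^{k(i+1)}\le(4r/s)^{2k}$.

(ii) We follow the proof of Ruzsa's triangle inequality. Write the points as $h_a=(F_a-F_a')/2$ with $F_a,F_a'\in\F$, $a=1,\dots,K$. Let $G_1$ and $G_2$ be maximal $s$-separated and $(s/4)$-separated subsets of $\F$. By (i), $|G_2|\le16^{2k}|G_1|$. Let $\pi$ send a point of $\F$ to a nearest point of $G_2$, and consider
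\[
(a,g)\mapsto\big(\pi\{(F_a+g)/2\},\ \pi\{(F_a'+g)/2\}\big),\qquad g\in G_1.
\]
If $(a,g)$ and $(a',g')$ have the same image, then $\|h_a-h_{a'}\|\le s$, so $a=a'$. It follows that $\|g-g'\|\le s$, so $g=g'$. The two components of an image are within $3r/2$ of each other. Hence (i) gives $K|G_1|\le|G_2|(24r/s)^{2k}$.
\end{proof}

The next lemma is a version of the maximum-volume argument of Zhang (2013, 2026), which relates minimax risk to Kolmogorov width.
\begin{Lemma}\label{l:width}
Let $d=21k$. There is a space $V$, spanned by at most $d$ elements of $H$, such that every $h\in H$ is within $a=16\eps\sqrt d$ of $V$.
\end{Lemma}
\begin{proof}
We may assume that $H$ spans at least $d$ dimensions in $L_2(P)$. Choose $h_1,\dots,h_d\in H$ spanning a parallelepiped of maximal volume. Let $\alpha$ be the smallest distance from one $h_i$ to the span of the others, and let $V$ be that span. By maximality, all of $H$ is within $\alpha$ of $V$.

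The coordinate functionals of the basis $(h_i)$ have norm at most $1/\alpha$. Take a uniform point in the ball of radius $r=\alpha/(2\sqrt d)$ in the span of the $h_i$. The expected sum of its absolute coordinates is at most $r\sqrt d/\alpha=1/2$. So at least half of the ball lies in $H$. By volumes, this part has an $(r/2)$-separated subset with at least $2^{d-1}>768^{2k}$ points. Lemma \ref{l:pack}(ii) forces $r<8\eps$.
\end{proof}

Write $g_j=v_j+u_j$, where $v_j$ is the orthogonal projection on $V$. We expand $v_j$ in a fixed basis, so that it is defined everywhere. For $h=\sum_jw_jg_j\in H$, write $v=\sum_jw_jv_j$ and $u=\sum_jw_ju_j$. Then $\|v\|,\|u\|\le\|h\|$ and $\|u_j\|\le a$.

The functions $j\mapsto v_j(x)$ span at most $d$ dimensions. Take $\lambda$ from \eqref{kw} for their span and put $q=(\sum_l\lambda_lu_l^2)^{1/2}$. Then
\begin{equation}\label{env}
\max_j|v_j(x)|\le\sqrt d\,\{1+q(x)\},\qquad \|q\|\le a.
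\end{equation}
The set $A_*=\{q>\sqrt d\}$ has $P(A_*)\le256\eps^2$, and $|u_j|\le3d$ outside it.

\begin{Lemma}\label{l:rad}
For any number $\nu$ of independent draws $X_i$ from $P$,
\[
\E\max_j\frac1\nu\sum_{i=1}^\nu\sigma_i(u_j\one_{A_*^c})(X_i)\le C\eps^2\,\psi(n\log M/\nu).
\]
\end{Lemma}
\begin{proof}
The variable $y=(u_j\one_{A_*^c})(X)/(3d)$ has $|y|\le1$ and $\E y^2\le a^2/(9d^2)\le2/n$. For $\gamma>0$ we have $\cosh(\gamma y)\le1+y^2e^\gamma$, so $\E e^{\gamma\sigma y}\le\exp(2e^\gamma/n)$. By Jensen's inequality the expected maximum is at most
\[
\frac{3d}{\gamma\nu}\Big(2\log M+\frac{2\nu e^\gamma}{n}\Big).
\]
Take $\gamma=\log(e+n\log M/\nu)$.
\end{proof}

\section{Counting level sets}
The projections $v_j$ need not be bounded by a constant. Rare large values of the residuals $u_j$ can therefore add up in a convex combination. We show that the places where this happens can be described cheaply.

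This section is deterministic. Let $Z$ be a finite set. Let $g_j=v_j+u_j$, $j\le M^2$, be functions on $Z$ such that $|g_j|\le1$ and the $v_j$ span at most $d$ dimensions. Suppose that $s\ge1$ and $Z_0\subset Z$ satisfy, for every $j$,
\begin{equation}\label{det}
|Z_0|\le s,\qquad |v_j|\le2\sqrt d\ \text{ outside }Z_0,\qquad \sum_{z\in Z}\min\{1,u_j(z)^2\}\le s.
\end{equation}
In particular, each $|v_j|$ exceeds $2$ at no more than $s$ points.

\begin{Lemma}\label{l:cont}
For $L\ge8$ there is a family $\mathcal A_L$ of subsets of $Z$, each of size at most $2ds$, such that every set $\{z:|v_j(z)|\ge L\}$ lies in a member of $\mathcal A_L$, and
\[
\log|\mathcal A_L|\le\lceil50d/L^2\rceil\log(10d^2s).
\]
\end{Lemma}
The proof combines a dimension count for polynomials, as in Alon (2009) and Barvinok (2014), with an encoding in the spirit of Kleitman and Winston (1982).
\begin{proof}
Put $D=\lceil50d/L^2\rceil$, and write $v_j(z)=\langle\beta_j,\varphi(z)\rangle$ with $\beta_j\in\mathbb R^d$. Polynomials of degree at most $D$ in $\beta_j$ form a space of functions of $j$ whose dimension is at most
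\[
K=\binom{d+D}{D}\le\{e(1+L^2/50)\}^D<(L^2/9)^D.
\]
Take $\lambda$ from \eqref{kw} for this space. For a sequence $\omega=(z_1,\dots,z_i)$ with $i\le D$, put $W_\omega(j)=\prod_{b\le i}\{1+v_j(z_b)^2\}$. This is a sum of squares of such polynomials, so
\begin{equation}\label{pot}
\Phi_j(\omega):=\frac{W_\omega(j)}{\sum_l\lambda_lW_\omega(l)}\le K.
\end{equation}
Let $\lambda^\omega$ be the probability vector proportional to $\lambda_lW_\omega(l)$, and define
\[
p_\omega(z)=\lambda^\omega\{l:|v_l(z)|>2\},\qquad A_\omega=Z_0\cup\{z:p_\omega(z)\ge1/d\}.
\]
Since $\sum_zp_\omega(z)\le s$, we have $|A_\omega|\le2ds$. For $z\notin A_\omega$,
\[
\sum_l\lambda^\omega_l\{1+v_l(z)^2\}\le1+4+4d\cdot(1/d)=9.
\]

Fix $j$ and start from the empty sequence, for which $\Phi_j=1$. If some $z\notin A_\omega$ has $|v_j(z)|\ge L$, append this $z$ to $\omega$ repeatedly until $z\in A_\omega$. Call this a run, and continue making runs for as long as possible. Every appended term multiplies $\Phi_j$ by at least $L^2/9$. By \eqref{pot}, the process stops with fewer than $D$ terms, and then $\{|v_j|\ge L\}\subset A_\omega$. Let $\mathcal A_L$ consist of the final sets, as $j$ varies.

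It remains to count the final sequences. Appending $z\notin Z_0$ multiplies $p_\omega(z)$ by at most $1+4d\le5d$, because the normalizing factor is at least one. A run of length $i$ that starts from $\omega$ must therefore use a point with $p_\omega(z)\ge d^{-1}(5d)^{-i}$. There are at most $sd(5d)^i\le(5d^2s)^i$ such points. There are at most $2^D$ patterns of run lengths, and hence at most $(10d^2s)^D$ final sequences.
\end{proof}

\begin{Lemma}\label{l:level}
Let $0<t\le1/2$ and $\ell=\log(2ds/t)$. There is a family $\mathcal T_t$ of subsets of $Z$ with
\[
\log|\mathcal T_t|\le C\Big(\frac{\ell\log M}{t^2}+\frac{d+\ell\sqrt d}{t}\Big)
\]
and the following property. For every convex combination $h=\sum_jw_jg_j$, with $u=\sum_jw_ju_j$, and every $I\subset\{|h|>t,\ |u|>t/2\}$, some $T\in\mathcal T_t$ satisfies
\[
|T\cap I|\ge|I|/2,\qquad T\subset\{|h|>t/2\}.
\]
\end{Lemma}
\begin{proof}
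Let $L$ range over the powers of two in $[4,4\sqrt d]$, and put $L_0=\max\{4,\sqrt{d\ell/\log M}\}$. For $L\le L_0$, let $A_{j,L}=\{|u_j|>t/4\}$, which has at most $16s/t^2$ points. For $L>L_0$, let $A_{j,L}\in\mathcal A_L$ contain $\{|v_j|\ge L\}$.

Suppose that $z\notin Z_0$ and $|u_j(z)|>t/4$. Then some $L$ has $z\in A_{j,L}$ and $|u_j(z)|\le3L$. Indeed, take $L=4$ if $|v_j(z)|<8$, and otherwise take $L\le|v_j(z)|<2L$. For $z\in I\setminus Z_0$, it follows that
\[
\sum_L3L\sum_{j:\,z\in A_{j,L}}w_j\ \ge\ \sum_jw_j|u_j(z)|-t/4\ \ge\ t/4.
\]
For each $L$, draw $\lceil24L/t\rceil$ independent indices $j$ from $(w_j)$. Let $A$ be the union of $Z_0$ and all the resulting sets $A_{j,L}$. Each $z\in I$ is missed with probability at most $e^{-2}$. So some outcome has $|A\cap I|\ge|I|/2$.

Every outcome has $|A|\le e^{C\ell}$. By Lemma \ref{l:cont}, the logarithm of the number of possible sets $A$, over all weights, is at most
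\[
\frac Ct\Big\{\sum_{L\le L_0}L\log M+\sum_{L>L_0}\Big(L+\frac dL\Big)\ell\Big\}
\le\frac Ct\big(\log M+\sqrt{d\ell\log M}+\ell\sqrt d\big).
\]

Now apply Maurey's sampling argument on $A$ alone. By Hoeffding's inequality and a union bound over $A$, some average $g$ of $\lceil C\ell/t^2\rceil$ of the $g_j$ has $|g-h|<t/4$ on $A$. The set $T=\{z\in A:|g(z)|>3t/4\}$ contains $A\cap I$ and lies in $\{|h|>t/2\}$. There are at most $\exp(C\ell\log M/t^2)$ such averages. Finally, use $\sqrt{d\ell\log M}\le d+\ell\log M$.
\end{proof}

\section{Proof of Theorem \ref{t:norm}}
Since $n\eps_n^2\ge\log2$, we have $\eps\le2\eps_n\le r$. Also $m\ge(n+N)/2$, so $k\le2mr^2$. Let $H_r=\{h\in H:\|h\|\le r\}$. The first two steps prove
\begin{equation}\label{mean}
\E\sup_{H_r}\|h\|_m^2\le Cr^2.
\end{equation}

\emph{Step 1: the first term of \eqref{rho}.} For $0<t\le1$, the function $y\mapsto\min(t^2,y^2)$ is $2t$-Lipschitz. Symmetrization, contraction and Lemma \ref{l:rad} give
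\begin{align}
\E\sup_{H_r}P_m\min(1,v^2)&\le r^2+4r\sqrt{d/m}\le Cr^2,\label{vpart}\\
\E\sup_{H_r}P_m\min(t^2,u^2)&\le P(A_*)+r^2+Ct\eps^2\psi(\tau).\label{upart}
\end{align}
As $|h|\le1$, we have $h^2\le2\min(1,v^2)+2\min(1,u^2)$. The left side of \eqref{mean} is thus at most $C\{r^2+\eps^2\psi(\tau)\}$. This proves \eqref{mean} if the first term attains the minimum in \eqref{rho}, and also if $\tau\le1$.

\emph{Step 2: the second term of \eqref{rho}.} Assume $\tau>1$. Then $m\le n\log M$ and $\psi(\tau)\le2\log M$. Let $t_0$ be the largest power of $1/2$ not exceeding $1/(2\log M)$. Let $t$ range over $1/2,1/4,\dots,t_0$, which gives at most $C\log\log M$ values. Pointwise,
\begin{equation}\label{levels}
h^2\le4\min(1,v^2)+2\min(t_0^2,u^2)+4\sum_tt^2\one\{|h|>t,\ |u|>t/2\}.
\end{equation}
Indeed, if $|h|\le t_0$, then $|h|\le\min(1,|v|)+\min(t_0,|u|)$. If $t<|h|\le2t$, then either $|u|>t/2$ or $|v|\ge|h|/2$. By \eqref{vpart} and \eqref{upart}, the first two terms of \eqref{levels} contribute at most $Cr^2$.

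For the last term, generate the sample as follows. Draw $m$ pairs of independent points from $P$, forming an indexed set $Z$ of size $2m$. Use fair coins to put one point of each pair in the sample $Z_1$ and the other in a ghost sample $Z_2$. Let
\[
Z_0=\{z\in Z:q(z)>1\},\qquad s=1+|Z_0|+\max_j\sum_{z\in Z}\min\{1,u_j(z)^2\}.
\]
By \eqref{env}, condition \eqref{det} holds. The inequality $e^y\le1+2y$ on $[0,1]$ and Jensen's inequality give
\[
\E s\le1+6ma^2+2\log M\le Ck^2\log M.
\]
Hence $\E\ell\le C(\log k+\log\log M)$ at every level $t$.

The families $\mathcal T_t$ of Lemma \ref{l:level} depend on $Z$ and not on the coins. Put
\[
\Delta_t=\max_{T\in\mathcal T_t}\big(|T\cap Z_1|-2|T\cap Z_2|\big).
\]
For a fixed $T$, each pair contributes $0$, or $-1$, or a fair choice between $1$ and $-2$. Since $(e^{1/4}+e^{-1/2})/2<1$, Jensen's inequality gives $\E(\Delta_t\mid Z)\le4\log|\mathcal T_t|$. Therefore
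\[
\sum_tt^2\E\Delta_t\le C\big\{k+(\log k+\log\log M)(\sqrt k+\log M\log\log M)\big\}.
\]
The right side is at most $C\{k+\log M(\log\log M)^2\}$, as one sees by treating $k\le\log^3M$ and $k>\log^3M$ separately.

For every $h\in H$, Lemma \ref{l:level} gives
\[
\big|Z_1\cap\{|h|>t,\ |u|>t/2\}\big|\le4\big|Z_2\cap\{|h|>t/2\}\big|+2\Delta_t.
\]
Take the expectation given $Z_1$, and use $\sum_tt^2\one\{|h|>t/2\}\le6h^2$. For every $h\in H_r$ we obtain
\[
\sum_tt^2P_m(|h|>t,\ |u|>t/2)\le24r^2+\frac2m\sum_tt^2\E(\Delta_t\mid Z_1).
\]
The right side does not depend on $h$. So the left side of \eqref{mean} is at most $C\{r^2+\log M(\log\log M)^2/m\}$, and \eqref{mean} holds in all cases.

\emph{Step 3: the upper comparison.} The variable $U=m\sup_{H_r}\|h\|_m^2$ is a supremum of sums of independent $[0,1]$-valued terms, so it is self-bounding. Thus $\Pr(U\ge\E U+y)\le\exp\{-y^2/(2\E U+2y/3)\}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). By \eqref{mean}, with probability at least $1-e^{-mr^2}$ we have $\sup_{H_r}\|h\|_m\le C_0r$ for an absolute constant $C_0\ge1$. By scaling, on this event,
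\begin{equation}\label{upper}
\|h\|_m\le C_0(\|h\|\vee r)\qquad\text{for all }h\in H.
\end{equation}

\emph{Step 4: the lower comparison.} Let $K\ge16C_0$ be a large absolute constant. Take a maximal $4r$-separated subset of $\{h\in H:\|h\|=Kr\}$. By Lemma \ref{l:pack}(ii), it has at most $(96K)^{4mr^2}$ points. By Chernoff's bound, each of them has $\|h\|_m\ge Kr/2$, except with probability $e^{-mK^2r^2/4}$. For large $K$, this holds for all of them with probability at least $1-e^{-mr^2}$.

Any $h\in H$ of norm $Kr$ is within $4r$ of one of these points $h'$. Applying \eqref{upper} to $(h-h')/2\in H$ gives $\|h\|_m\ge Kr/2-4C_0r\ge Kr/4$. By scaling, $\|h\|\le\max(4\|h\|_m,Kr)$ on $H$. Together with \eqref{upper}, this proves \eqref{iso}.\qed

\section{Proof of Theorem \ref{t:oracle}}
Suppose first that $n\eps_n^2<\log2$. Then $\F$ has diameter at most $\eps_n$. Otherwise, two points at a distance $r>\eps_n$ with $nr^2\le\log2$ would contradict Definition \ref{d1}. Every weight then has $R(\w)\le(\sqrt\xi+\eps_n)^2$, which suffices. From now on, assume $n\eps_n^2\ge\log2$.

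Let $r$ be the smallest of $2\rho,4\rho,\dots$ for which \eqref{iso} holds. Since $m\rho^2\ge(\log2)/2$, Theorem \ref{t:norm} gives $\E r^2\le C\rho^2$. Condition on the $m$ covariates. This fixes $r$ and $G$, and $nr^2\ge k\ge1$.

Let $f^*$ be the projection of $\mu$ on $\F$, and put $\Ex(f)=\|f-\mu\|^2-\xi$. By convexity, $\Ex(f)\ge\|f-f^*\|^2$.

\emph{The grid.} Let $\delta\ge2C_1r$. By \eqref{iso}, a set counted by $\widehat\Np(\delta)$ is $\delta/(2C_1)$-separated for $\|\cdot\|$ and lies in a ball of radius $C_1\delta$. Lemma \ref{l:pack}(i) gives $\log\widehat\Np(\delta)\le2k\log(8C_1^2)$. Hence $\hat\delta\le Cr$. By maximality of $G$ and \eqref{iso}, some $g^*\in G$ has $\|g^*-f^*\|\le Cr$, so
\begin{equation}\label{approx}
\Ex(g^*)\le C(r\sqrt\xi+r^2).
\end{equation}
The proof of Lemma \ref{l:pack}(i) applies to $\|\cdot\|_m$, with $(\hat\delta,n\hat\delta^2)$ in place of $(\eps,k)$. For integers $i\ge1$, it gives
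\[
\big|\{g\in G:\|g-f^*\|\le ir\}\big|\le\{4(C_1ir\vee\hat\delta)/\hat\delta\}^{2n\hat\delta^2}\le e^{Cnr^2i}.
\]
With $\kappa=n_0\theta/4\ge cn$, it follows that
\begin{equation}\label{sum}
\sum_{g\in G}e^{-\kappa\Ex(g)}\le\sum_{i\ge1}e^{Cnr^2i-\kappa(i-1)^2r^2}\le e^{Cnr^2}.
\end{equation}

\emph{The selection.} The loss difference $(Y-f)^2-(Y-g)^2$ has mean $\Ex(f)-\Ex(g)$. Its second moment is at most
\[
4(B+1)^2\|f-g\|^2\le8(B+1)^2\{\Ex(f)+\Ex(g)\}.
\]
Since $e^{\phi(y)}\le1+y+y^2$ for all real $y$,
\[
\E e^{S(g^*,g)}\le\exp\{6\kappa\Ex(g^*)-2\kappa\Ex(g)\}.
\]
Put $U=\max_{g\in G}\{S(g^*,g)+\kappa\Ex(g)\}$. Jensen's inequality and \eqref{sum} give $\E U\le6\kappa\Ex(g^*)+Cnr^2$. For $\hat f=f_{\hat\w}$, the definition of the rule gives $S(\hat f,g^*)\le\max_gS(g^*,g)\le U$. As $S$ is antisymmetric,
\[
\kappa\Ex(\hat f)\le U-S(g^*,\hat f)=U+S(\hat f,g^*)\le2U.
\]
By \eqref{approx}, the conditional expectation of $\Ex(\hat f)$ is at most $C(r\sqrt\xi+r^2)$. Averaging over the $m$ covariates completes the proof.\qed

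\section{Proofs of Proposition \ref{p:known} and Theorems \ref{t:lower}--\ref{t:opt}}
\begin{proof}[Proof of Proposition \ref{p:known}]
For the upper bound, simulate $\lceil n\log M\rceil$ unlabeled points and apply Theorem \ref{t:oracle} with $\xi=0$ and $B=3$.

For the lower bound, assume $\eps_n>0$, and choose $r>\eps_n/2$ with $\log\Np(r)\ge nr^2$. Contracting a packing by one half gives $K=\Np(r)\ge2$ functions in $\F$ that are $(r/4)$-separated and lie within $r/2$ of a point of $\F$. Under either response model, the Kullback--Leibler (KL) divergence between the data laws for $f$ and $g$ is at most $n\|f-g\|^2/2$.

If $K\ge3$, Fano's inequality bounds the average testing error below by $1-1/8-\log2/\log3>1/5$. If $K=2$, the divergence is at most $(\log2)/2$, and Pinsker's inequality again gives an error above $1/5$. When the test that picks the function nearest to $\hat f$ errs, $\|\hat f-f\|\ge r/8$.
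\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We place the product distributions of Darnst\"adt et al.\ (2013) and Golovnev et al.\ (2019) on a rare event and tune their bias. The covariate is $(b,z)\in\{0,1\}^M\times[-1,1]$, and $f_j(b,z)=b_j$. Put $\eta=1/(e+\tau)$. Under $Q_0$, the coordinates of $b$ are independent Bernoulli$(\eta)$ variables. The law $Q_j$ differs only in that $b_j$ is Bernoulli$(1/2)$. For $0\le j\le M$, let $P^j$ draw $b$ from $(1-p)\delta_0+pQ_j$, and draw $z$ independently and uniformly.

\emph{Each design is easy.} Under $P^j$ with $j\ge1$, we have $\|f_l\|^2=p\eta\le1/(8n)$ for $l\ne j$. If $r^2\ge8/n$, every $f_\w$ is therefore within $r/8$ of $w_jf_j$. A set counted by $\Np(r)$ yields an $(r/4)$-separated set in a segment of length $5r/2$. So $\log\Np(r)\le\log11<nr^2$, and $\eps_n^2(P^j)\le8/n$. Also $\eps_n(P^j)>0$, because $\F$ has positive diameter.

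\emph{No function is accurate for many designs.} Fix a function $f$, and let $J$ be the set of $j\ge1$ with $\|f-f_j\|^2_{L_2(P^j)}<p/8$. We claim that $|J|<16/\eta$. Suppose not, and put
\[
\alpha_1=\frac{\sum_{j\in J}b_j}{\eta|J|},\qquad\alpha_0=\frac{\sum_{j\in J}(1-b_j)}{(1-\eta)|J|}.
\]
Under $Q_0$, both have mean one and variance at most $1/16$. Thus $\E_0\min(\alpha_0,\alpha_1)\ge1/2$, where $\E_0$ integrates over $b\sim Q_0$ and over $z$. The density of $Q_j$ with respect to $Q_0$ is $b_j/(2\eta)+(1-b_j)/\{2(1-\eta)\}$. Hence
\[
\frac1{|J|}\sum_{j\in J}\|f-f_j\|^2_{L_2(P^j)}\ge\frac p2\,\E_0\{\alpha_1(1-f)^2+\alpha_0f^2\}\ge\frac p4\,\E_0\min(\alpha_0,\alpha_1)\ge\frac p8,
\]
a contradiction.

\emph{The data do not identify the design.} Let $\mathbb P_j$ be the law of all the data under $(P^j,f_j)$, with $f_0=0$. By convexity of the divergence,
\[
\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\tfrac12(n+N)p\log(1/\eta)+\tfrac14np\le\tfrac18\log M.
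\]
Let $E_j$ be the event $\|\hat f-f_j\|^2_{L_2(P^j)}<p/8$. Since $\tau\le\log M$, the claim gives $M^{-1}\sum_j\mathbb P_0(E_j)\le16/(\eta M)\le M^{-1/2}$ for large $M$. Apply the data processing inequality to the indicator of $E_j$, with $j$ uniform. For large $M$, this gives
\[
\frac1M\sum_j\mathbb P_j(E_j)\le\frac{\frac18\log M+\log2}{\frac12\log M}\le\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:price}]
Theorem \ref{t:oracle} and Proposition \ref{p:known} give $\mathrm{Risk}(f_{\hat\w},P)\le C\psi(\tau)\Mm_n(P)$. Conversely, $\Gamma\ge1$, which settles the case of bounded $M$. For large $M$, Theorem \ref{t:lower} and Proposition \ref{p:known} give $\Gamma\ge cnp$. Since $\tau\le\log M\le n$, we have $np=\tau/\{8\log(e+\tau)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:opt}]
Part (i) follows from Theorem \ref{t:oracle} and Markov's inequality.

For (ii), Lyapunov's convexity theorem, applied to the nonatomic vector measure $A\mapsto(\int_Af_j\,dP)_j$, gives a function $\chi$ with values $\pm1$ that is orthogonal to all the $f_j$. For $f\in\F$, take $\mu=f+\sqrt{\xi_n}\,\chi$ and standard normal errors. Condition \ref{c2} holds, $\xi=\xi_n$, and
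\[
R(\w)/\xi=1+\|f_\w-f\|^2/\xi_n.
\]
Subtracting the known function $\sqrt{\xi_n}\,\chi$ from the responses gives the Gaussian model. By Proposition \ref{p:known}, for any rule and some $f$, the ratio is at least $1+\eps_n^2/(256\xi_n)$ with probability at least $1/5$.

For (iii), make the same construction on the designs of Theorem \ref{t:lower}, with $\chi(b,z)=\operatorname{sign}(z)$ and $\xi_n=p$. Then $\eps_n^2/\xi_n\le8/(np)\to0$. Yet for any rule and some $j$, the ratio is at least $9/8$ with probability at least $1/2$.

The final assertion follows from (i) and (ii), since $\rho^2\le2\eps_n^2$ in both cases.
\end{proof}

\section{Proof of Proposition \ref{p:ls}}
Let $P_n$ be the empirical measure of the labeled data, and put $L_f=(Y-f)^2-(Y-f^*)^2$. The least squares fit $\tilde f$ has $P_nL_{\tilde f}\le0$, and $\E L_f=\Ex(f)\ge\|f-f^*\|^2$. Therefore
\[
\Ex(\tilde f)\le\sup_{f\in\F}\big\{2(\E L_f-P_nL_f)-\|f-f^*\|^2\big\}.
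\]
Symmetrization and contraction give
\[
\E\,\Ex(\tilde f)\le\E\sup_{h\in H}\Big\{\frac Cn\sum_{i=1}^n\sigma_ih(X_i)-4\|h\|^2\Big\}.
\]
Write $h=h\one_{A_*}+v\one_{A_*^c}+u\one_{A_*^c}$. The first part contributes at most $CP(A_*)$. Since $\|h\|\ge\|v\|$, completing the square in an orthonormal basis of $V$ bounds the second part, together with the quadratic term, by $Cd/n$. Lemma \ref{l:rad} bounds the third part by $C\eps^2\psi(\log M)$. The result follows from $\eps^2\le\eps_n^2+1/n$.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18.
\item Audibert, J.-Y. and Catoni, O. (2011). Robust linear least squares regression. \emph{Ann. Statist.} 39.
\item Bartl, D. and Mendelson, S. (2025). Do we really need the Rademacher complexities? arXiv:2502.15118.
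\item Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. \emph{Int. Math. Res. Not.}
\item Ben-David, S., Lu, T. and P\'al, D. (2008). Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. \emph{COLT}.
\item Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65.
\item B{\l}asiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. \emph{FOCS}.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Darnst\"adt, M., Simon, H. U. and Sz\"or\'enyi, B. (2013). Unlabeled data does provably help. \emph{STACS}.
\item Dughmi, S. and Pour, A. F. (2026). Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346.
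\item Gao, Z., Liu, H. and Zhang, X. (2024). Semi-supervised learning using copula-based regression and model averaging. arXiv:2411.07617.
\item Golovnev, A., P\'al, D. and Sz\"or\'enyi, B. (2019). The information-theoretic value of unlabeled data in semi-supervised learning. arXiv:1901.05515.
\item Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75.
\item Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. \emph{SODA}; arXiv:1507.01768.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canad. J. Math.} 12.
\item Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41.
\item Krogh, A. and Vedelsby, J. (1995). Neural network ensembles, cross validation, and active learning. \emph{NIPS} 7.
\item Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.
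\item Lecu\'e, G. (2013). Empirical risk minimization is optimal for the convex aggregation problem. \emph{Bernoulli} 19.
\item Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4.
\item Prasadan, A. and Neykov, M. (2024). Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.
\item Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.} 61.
\item Tsybakov, A. B. (2003). Optimal rates of aggregation. \emph{COLT}.
\item Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Ann. Statist.} 41.
\item Zhang, L. (2026). Sharp worst-case minimax risk bounds for projected nearest neighbor estimators. arXiv:2612.45530.
\end{list}
\end{document}
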